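# Lookahead: Evaluating Sketched Networks of Bounded Stable Rank Costs the Square Root of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated algorithm Comfetch, a client receives each weight matrix $W_\ell$ only through a sketch $S_\ell W_\ell$ with $c$ rows, where $S_\ell$ is independent of the weights. We determine how accurately a network can be evaluated from such sketches. Consider fully-connected ReLU networks of depth $L$ whose layers have spectral norm at most $1$ and squared Frobenius norm at most $r\ge12$, with $r$ outputs and an unsketched output layer. For small $\epsilon$ and large enough width, root-mean-square error $\epsilon$ on unit inputs requires
$$c=\Omega\big(r/\epsilon^2+r\sqrt L/\epsilon\big),$$
whatever sketching distribution and decoder are used. A new scheme, Lookahead, attains this length up to the squared logarithm of the compression ratio. More generally, a Schatten-$p$ bound with $0<p\le2$ gives the optimal depth exponent $p/(p+2)$. For linear networks our bounds match up to constants depending only on $p$.

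## 1 Introduction

Federated learning asks small devices to compute with a model held by a server. When the model does not fit on a device, the server can send a compressed version. Comfetch (Feng et al., 2021) sends a count sketch $H_\ell W_\ell$ of each $d\times d$ layer, and the client runs the network with weights $H_\ell^\top H_\ell W_\ell$. The sketch is linear and is chosen without looking at the weights. It therefore commutes with model averaging, and the server can differentiate through it.

**The Cost of Depth.** Feng et al. bound the resulting prediction error in an appendix. Their bound contains a factor $d^2$ and a product, over layers, of the norms of the recovery maps. For a single count sketch with $c$ rows, each of these norms is at least $d/c$. They remark that deeper networks generally need more space, and they ask whether other oblivious sketches would give better guarantees.

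A natural guess is that the best sketch length is linear in the depth, since each layer contributes a variance proportional to $1/c$. This guess is wrong. A signal survives a deep norm-bounded network only if it nearly lies in the leading row space of most layers, and the sketch of a layer approximately reveals that space. A client can therefore use the sketch of layer $\ell+1$ to decode layer $\ell$. We show that this reduces the cost of depth from $L$ to $\sqrt L$, and that no further reduction is possible.

**Our contributions.** We consider layers of spectral norm at most $1$ whose singular values have $p$-th powers summing to at most $r$, where $0<p\le 2$.

**(1)** For ReLU and linear networks with $12\le r\le c$ and $d\ge C_pc$, *every* oblivious sketch with *every* decoder has worst-case mean squared error $\Omega_p(\min\{1,\ r/c+L(r/c)^{1+2/p}\})$.

**(2)** We develop Lookahead, which matches this bound up to $O_p(\log^2(2d/c))$ for ReLU and up to $O_p(1)$ for linear networks. Like Comfetch, it stores $O(cd)$ numbers per layer.

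**(3)** The cost of depth comes entirely from the small singular values. If the layers have rank at most $r$, the error bound for Lookahead does not depend on $L$.

## 2 Preliminaries and Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_1(W)\ge\lambda_2(W)\ge\cdots$ for singular values. The symbols $c_p,C_p$ denote positive constants that depend only on $p$.

### 2.1 Network Architecture

A network has weights $W_1,\dots,W_L\in\mathbb R^{d\times d}$, an output layer $A\in\mathbb R^{r\times d}$ and a coordinatewise activation $\sigma$. It computes
$$x^0=x,\qquad x^\ell=\sigma(W_\ell x^{\ell-1}),\qquad y=Ax^L .$$
Smaller matrices are padded with zeros.

### 2.2 Sketching Schemes

A *scheme of length $c$* draws matrices $S_1,\dots,S_L\in\mathbb R^{c\times d}$ independently of the network and the input. The matrices may be correlated with each other. A measurable, possibly randomized decoder receives $x$, $A$ and all pairs $(S_\ell,S_\ell W_\ell)$, and returns $\hat y$. As in Comfetch, the output layer is not sketched.

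The definition covers the single-sketch, median-of-sketches and two-sided variants of Comfetch, with $c$ the total number of rows. For the last of these, note that $H_1WH_2$ is a function of $H_1W$ and independent randomness.

### 2.3 Count Sketch

A count sketch $H$ with $b$ rows (Charikar et al., 2002) has independent columns, each a uniformly random signed standard basis vector. It satisfies $\mathbb EH^\top H=I$. For fixed vectors $u,w$,
$$\mathbb E\big((H^\top Hu)_i-u_i\big)^2=\frac1b\sum_{i'\ne i}u_{i'}^2,\qquad \mathbb E\langle w,H^\top Hu-u\rangle^2\le\frac2b\|w\|^2\|u\|^2. \tag{1}$$

## 3 Related Work

The closest works are Comfetch and Kasiviswanathan et al. (2017). The latter prove one-layer variance bounds of $2d\|Wx\|^2/c$ for a left sketch and $2\|W\|_F^2\|x\|^2/c$ for a right sketch. Adding these over layers gives lengths linear in $L$. Sketches for tensor products and tensor networks likewise grow linearly with the number of factors, under different normalizations (Ahle et al., 2020; Heddes et al., 2026).

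Compression that depends on the weights is used in generalization theory. At stable rank $r$, Arora et al. (2018) truncate layers to rank $O(L^2r/\epsilon^2)$, and Hsu et al. (2021) sample $O(L^2r/\epsilon^2)$ neurons per layer. For oblivious layerwise sketches, we know of no published upper bound sublinear in $L$, and no published lower bound that grows with $L$ for arbitrary decoders.

Our upper bound borrows several ideas. Treating a sketched subspace exactly and estimating only the remainder is the principle of Hutch++ (Meyer et al., 2021). The subspace calculation follows Halko et al. (2011), and sketched regression is due to Sarlós (2006). Our activation estimator adapts nested subsampling (Indyk and Woodruff, 2005), recursive sketching (Braverman and Ostrovsky, 2010) and multilevel Monte Carlo (Giles, 2008). Anil et al. (2019) observed a conflict between nonlinearity and norm preservation in ReLU networks. The step we add is to charge the decoding variance to the norm that the signal loses at the next layer.

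Our lower bound applies the van Trees inequality (Gill and Levit, 1995) to a new family of networks.

## 4 Lookahead

Algorithm 1 has integer parameters $b,k\ge1$. Its unsketching map $\mathcal U$ is defined in Section 4.2.

> **Algorithm 1: Lookahead**
>
> **Server.** For each $\ell\le L$, independently draw standard Gaussian matrices $G_\ell\in\mathbb R^{(2k+1)\times d}$ and $R_\ell\in\mathbb R^{(4k+3)\times d}$ and a nested count sketch $H_\ell$. Stack them into $S_\ell$. Send all pairs $(S_\ell,S_\ell W_\ell)$ and $A$.
>
> **Client.** Set $W_{L+1}=A$, draw $G_{L+1}$, and set $\hat x^0=x$. For $\ell=1,\dots,L$:
> 1. Compute $R_\ell\hat z^\ell$ and $H_\ell\hat z^\ell$, where $\hat z^\ell=W_\ell\hat x^{\ell-1}$, by multiplying $S_\ell W_\ell$ by $\hat x^{\ell-1}$.
> 2. Let $v^\ell$ minimize $\|R_\ell\hat z^\ell-R_\ell v\|$ over $v$ in the row space of $G_{\ell+1}W_{\ell+1}$.
> 3. Set $\hat x^\ell=\mathcal U(H_\ell\hat z^\ell,v^\ell)$.
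>
> Return $\hat y=A\hat x^L$.

### 4.1 Model Transmission and Download

A *nested count sketch* is built as follows. Let $J=\lceil\log_2(d/b)\rceil$, and pad vectors with zeros so that they are indexed by $I_0=\{1,\dots,b2^J\}$. Given $I_j$, pair its elements in increasing order. Keep one element of each pair, by independent fair coins, to form $I_{j+1}$.

For $j<J$, let $H^j$ be an independent count sketch with $b$ rows whose columns outside $I_j$ are set to zero. Let $H^J$ list the $b$ coordinates in $I_J$. The nested sketch $H$ stacks $H^0,\dots,H^J$.

**Cost Complexity.** The sketch length is $c=b(J+1)+6k+4$. The client downloads $O(cd)$ numbers per layer.

### 4.2 Forward Pass

Given $Hz$ and a guess $v$ for $z$, the client computes $z^{(j)}=v+(H^j)^\top H^j(z-v)$ for each $j$. It then sets
$$\mathcal U(Hz,v)_i=\sigma(z_i^{(0)})+\sum_{j=1}^J2^j\,\mathbf 1[i\in I_j]\Big(\sigma(z_i^{(j)})-\sigma(z_i^{(j-1)})\Big).$$
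This is an exactly unbiased estimate of the *activation* $\sigma(z)$. Its variance scales with $\|z-v\|^2$ (Lemma 8).

**Cost Complexity.** The regression in step 2 can be prepared once, in $O(c^2d)$ operations per layer. Each input then costs $O(cd)$ operations per layer. No $d\times d$ matrix is formed.

## 5 Prediction Error Guarantee

Fix $p\in(0,2]$ and integers $r,L\ge1$.

**Assumption 1 (Spectral Decay).** For every $\ell$, $\|W_\ell\|\le1$ and $\sum_i\lambda_i(W_\ell)^p\le r$. Also $\|A\|\le1$ and $\|x\|\le1$.

**Assumption 2 (Activation).** The function $\sigma$ is $1$-Lipschitz, $\sigma(0)=0$, and $t\sigma(t)\ge0$ for all $t$.

Assumption 2 holds for ReLU, tanh and the identity. For ReLU, Algorithm 1 commutes with positive rescaling of the layers. Its guarantee for $p=2$ thus applies to all weights of stable rank at most $r$, with error measured relative to $\|A\|\|x\|\prod_\ell\|W_\ell\|$.

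Let $\mathcal R(c)$ be the infimum, over schemes of length $c$, of $\sup\mathbb E\|\hat y-y\|^2$. The supremum is over networks and inputs satisfying Assumption 1.

**Theorem 1 (Lower bound).** *Let $\sigma$ be ReLU or the identity. If $12\le r\le c$ and $d\ge C_pc$, then*
$$\mathcal R(c)\ge c_p\min\Big\{1,\ \frac rc+L\Big(\frac rc\Big)^{1+2/p}\Big\}.$$

**Theorem 2 (Upper bound).** *Let $\sigma$ satisfy Assumption 2, let $r\le c\le d$, and put $\Lambda=\log_2(2d/c)$. Then*
$$\mathcal R(c)\le 4096\,\Lambda^2\,\frac rc\Big(1+L\Big(\frac{40r}c\Big)^{2/p}\Big).$$
*Lookahead attains this bound whenever it is below $1$. If $\sigma$ is the identity, a variant attains it with $\Lambda$ replaced by $1$. For networks in which every $W_\ell$ has rank at most $r$, the term containing $L$ can be deleted.*

**Corollary 3.** *Let $\sigma$ be ReLU or the identity, $r\ge12$ and $0<\epsilon\le c_p$. Put*
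$$c^*=\frac r{\epsilon^2}+r\Big(\frac L{\epsilon^2}\Big)^{p/(p+2)}$$
*and suppose $d\ge C_pc^*$. The least $c$ with $\mathcal R(c)\le\epsilon^2$ is $\Omega_p(c^*)$ and $O_p(c^*\log^2(2d/c^*))$. For the identity it is $\Theta_p(c^*)$.*

The networks behind Theorem 1 add a secret vector $\theta$ to their state in $T\le L/3$ small installments. At each installment, the signal direction is tilted by a random vector $g$, and the next layer is tilted to match. The tilt hides the installment in the first layer's sketch. The small singular values of the second layer hide the tilt in its sketch. The tilts must cancel precisely enough that every layer has norm at most $1+1/T$, and the signal must stay where ReLU is linear. The proofs are in Appendices A and B.

## 6 Examples

**Three spectral classes.** Under the hypotheses of Corollary 3, the optimal lengths are as follows, up to the logarithmic factor. The lower bound in the first row is proved in Appendix A.2, which uses hidden layers of rank one.

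| Constraint besides $\Vert W_\ell\Vert\le1$ | Sketch length |
|---|---|
| rank at most $r$ | $r/\epsilon^2$ |
| nuclear norm at most $r$ | $r/\epsilon^2+rL^{1/3}/\epsilon^{2/3}$ |
| squared Frobenius norm at most $r$ | $r/\epsilon^2+rL^{1/2}/\epsilon$ |

**The original decoder.** The single-sketch forward pass of Comfetch needs $c=\Omega(d)$ even for one ReLU layer of rank one. Let $d\ge2c$ be even. Let $z$ and $a$ be the nonnegative flat unit vectors on the first and second halves of the coordinates. Take $W_1=ze_1^\top$, $x=e_1$ and $A=a^\top$, so that $y=0$.

For $i>d/2$, the variable $N=(H^\top Hz)_i$ is symmetric, with $\mathbb EN^2=1/c$ and $\mathbb EN^4\le4/c^2$. Hölder's inequality gives $\mathbb E\sigma(N)\ge1/(4\sqrt c)$. The mean squared error is therefore at least $d/(32c)$. On the same network, Theorem 2 gives $O(\log^2(2d/c)/c)$.

## 7 Conclusion

We have determined the minimax prediction error of oblivious layerwise sketches under a Schatten-norm bound, up to a squared logarithm for ReLU networks and up to constants for linear networks. At bounded stable rank, the sketch length must grow as the square root of the depth, and this growth suffices.

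The results have several limitations. They concern the forward pass of fully-connected networks on a fixed input, and they give no convergence guarantee for training. The constant $C_p$ in Theorem 1 is large, so the theorem does not address mild compression ratios. The lower bound covers left sketches $S_\ell W_\ell$, and not general linear measurements of the weights. We do not know whether the logarithmic factor is necessary.

# Appendix

## A Proof of Theorem 1

Let $s_0$ be a sufficiently large integer depending only on $p$. Set
$$m=\lfloor r/12\rfloor,\qquad s=\max\{s_0,\lceil4c/m\rceil\},\qquad n=ms.$$
Then $4c\le n\le(s_0+5)c$ and $s\le24(s_0+5)c/r$. Our networks have width at most $4n$, so they fit when $d\ge4(s_0+5)c$.

Fix a scheme with worst-case mean squared error $\mathcal R$. We draw a random network independently of the scheme's randomness.

### A.1 Two Lemmas

Let $\phi(t)=\cos^2(\pi t/2)\mathbf 1[|t|\le1]$. This is a $C^1$ probability density with $\int\phi'=0$ and $\int\phi'^2/\phi=\pi^2$. The first lemma is a form of the van Trees inequality.

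**Lemma 4.** *Let $X$ have a $C^1$ density $\psi$ on a Euclidean space. Let $v$ satisfy $0<\mathcal I_v:=\mathbb E(\partial_v\log\psi(X))^2<\infty$. Let $\varphi$ be an affine function that is bounded on the support of $\psi$. If $F$ is bounded, measurable and constant on lines parallel to $v$, then*
$$\mathbb E(F(X)-\varphi(X))^2\ge(\partial_v\varphi)^2/\mathcal I_v.$$

*Proof.* Assume $\partial_v\varphi\ne0$. Then $\psi$ has compact support on each line parallel to $v$. Integrating by parts on these lines gives $\int(F-\varphi)\,\partial_v\psi=\partial_v\varphi$. Now apply Cauchy–Schwarz, noting that $\partial_v\psi=0$ wherever $\psi=0$. ∎

A *random frame* is the matrix $U=s^{-1/2}(O_1;\dots;O_s)\in\mathbb R^{n\times m}$ that stacks $s$ independent, uniformly random $m\times m$ signed permutation matrices. It satisfies $U^\top U=I$ and $\|Ua\|_\infty=\|a\|_\infty/\sqrt s$. We use the identities $\mathbb EO_i=0$ and $\mathbb EO_i^\top MO_i=(\operatorname{tr}M/m)I$.

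**Lemma 5.** *Let $m,s\ge1$ be arbitrary, and let $P$ be a fixed orthogonal projector on $\mathbb R^{ms}$ of rank at most $ms/4$. The expected number of eigenvalues of $K=U^\top PU$ above $1/2$ is at most $m\,e^{1-\sqrt s/20}$.*

*Proof.* Tropp (2012, Lemma 3.4) shows that independent symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp\sum X_i\le\operatorname{tr}\exp\sum\log\mathbb Ee^{X_i}$. Since $e^t\le1+t+t^2$ on $[-1,1]$, it follows for $m\times m$ matrices that
$$\mathbb EX_i=0,\quad\|X_i\|\le1,\quad\sum_i\mathbb EX_i^2\preceq I\quad\Longrightarrow\quad\mathbb E\operatorname{tr}\exp\sum_iX_i\le em. \tag{2}$$

Split $P$ into $m\times m$ blocks $P_{ij}$, and put $\bar p=\operatorname{tr}P/(ms)\le1/4$. Then $K-\bar pI=K_1+K_2$, where
$$K_1=\frac1s\sum_i\Big(O_i^\top P_{ii}O_i-\frac{\operatorname{tr}P_{ii}}mI\Big),\qquad K_2=\frac1s\sum_{i\ne j}O_i^\top P_{ij}O_j .$$
Each bracket is centered and has norm at most $1$. So (2) gives $\mathbb E\operatorname{tr}e^{\sqrt sK_1}\le em$.

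Fix $D\subseteq\{1,\dots,s\}$ and condition on $(O_j)_{j\notin D}$. Let $Y_i=s^{-1/2}\sum_{j\notin D}P_{ij}O_j$. These are the blocks of a matrix of norm at most $1$, so $\sum_iY_i^\top Y_i\preceq I$. For $i\in D$, let $X_i$ be the symmetric part of $O_i^\top Y_i$. The $X_i$ are conditionally independent and centered, and have norm at most $1$.

The symmetric part of any matrix $B$ has square at most $\frac12(B^\top B+BB^\top)$. Hence
$$\sum_{i\in D}\mathbb EX_i^2\preceq\frac12\sum_i\Big(Y_i^\top Y_i+\frac{\|Y_i\|_F^2}mI\Big)\preceq I.$$
By (2), $X_D=\sum_{i\in D}X_i$ satisfies $\mathbb E\operatorname{tr}e^{X_D}\le em$.

The average of $X_D$ over all subsets $D$ is $\sqrt sK_2/4$. Thus $\frac{\sqrt s}5(K-\bar pI)$ is a convex combination of $\sqrt sK_1$ and the $X_D$. Convexity of $\operatorname{tr}\exp$ gives
$$\mathbb E\operatorname{tr}\exp\Big(\frac{\sqrt s}5(K-\bar pI)\Big)\le em.$$
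Each eigenvalue of $K$ above $1/2$ contributes at least $e^{\sqrt s/20}$ to this trace. ∎

### A.2 The Depth-Independent Term

Let the coordinates of $\sqrt n\,z\in\mathbb R^n$ be independent with density $\phi$. Let $U$ be an independent random frame. Take
$$x=e_1,\qquad W_1=\dots=W_{L-1}=e_1e_1^\top,\qquad W_L=\tfrac12(z+\mathbf 1/\sqrt n)e_1^\top,\qquad A=U^\top.$$
Assumption 1 holds, and all pre-activations are nonnegative. So $y=\frac12U^\top(z+\mathbf 1/\sqrt n)$ for both activations.

Condition on $U$ and on the scheme's randomness. Let $P$ project onto the row space of the matrix formed by the first $n$ columns of $S_L$. Clip the coordinates of $\hat y$ to $[-1,1]$, which cannot increase the error.

Translating $z$ along $v=(I-P)Ue_j$ leaves $\hat y$ unchanged. We have $\partial_vy_j=\|v\|^2/2$ and $\mathcal I_v=\pi^2n\|v\|^2$. Lemma 4 gives $\mathbb E(\hat y_j-y_j)^2\ge\|v\|^2/(4\pi^2n)$. Averaging over $U$ gives $\mathbb E\|v\|^2\ge1-c/n\ge3/4$. Summing over $j\le m$,
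$$\mathcal R\ge\frac1{53s}. \tag{3}$$

### A.3 A Chain That Hides a Vector

Now let $L\ge3$, and set
$$\rho=s^{-1/p},\qquad\eta=\rho^2/s,\qquad T=\min\{\lfloor L/3\rfloor,\lfloor10^{-4}/\eta\rfloor\},\qquad\delta=\sqrt{T\eta}.$$
Since $p\le2$, we have $\rho^2\le1/s$ and $\rho^4\le\eta$. For large $s_0$ we have $T\ge1$ and $9\rho^2\le1/2$. Both $T$ and $1/\delta$ are at most $s^{1+2/p}$.

Let the coordinates of $\sqrt m\,\theta/\delta\in\mathbb R^m$ be independent with density $\phi$. Then $\|\theta\|\le\delta\le10^{-2}$. For each $t\le T$, independently draw:

- a random frame $U_t$;
- a uniform vector $q_t\in\{\pm n^{-1/2}\}^n$;
- an $n\times n$ matrix $\Gamma_t$ of independent centered Gaussians of variance $\rho^2/n=\eta/m$;
- a scalar $\zeta_t$ with density $\phi$.

Define
$$Z_t=\Gamma_t(I-U_tU_t^\top),\qquad g_t=Z_t^\top q_t,\qquad\gamma_t=1-\tfrac12\|g_t\|^2+\eta\zeta_t,\qquad\mu_t=\gamma_t^2+\|g_t\|^2.$$
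Block $t$ consists of three linear maps. Dropping the index $t$, they are
$$\begin{aligned}
B^1&:\mathbb R\times\mathbb R^m\to\mathbb R\times\mathbb R^n,&(u,a)&\mapsto\big(\gamma u,\ ug+U(a+u\theta/T)\big),\\
B^2&:\mathbb R\times\mathbb R^n\to\mathbb R^n\times\mathbb R^m,&(u,z)&\mapsto\big(\gamma uq+Zz,\ U^\top z\big),\\
B^3&:\mathbb R^n\times\mathbb R^m\to\mathbb R\times\mathbb R^m,&(z,a)&\mapsto\big(\langle q,z\rangle,\ a\big).
\end{aligned}$$
Since $ZU=0$ and $U^\top g=0$, the block maps $(u,a)$ to $(\mu u,\ a+u\theta/T)$. Let $(u_t,a_t)$ be the state after $t$ blocks, starting from $(1,0)$.

Let $\mathcal F$ be the event that $\|Z_t\|\le3\rho$ for all $t$. An $n\times n$ standard Gaussian matrix has norm above $3\sqrt n$ with probability at most $e^{-n/2}$ (Davidson and Szarek, 2001). Hence $\Pr(\mathcal F^c)\le Te^{-s/2}$.

**Lemma 6.** *On $\mathcal F$, all $3T$ maps have norm at most $1+1/T$. Moreover, $|u_t-1|\le1/200$ for all $t$, $\|a_t\|_\infty\le m^{-1/2}$ for all $t$, and $\|a_T-\theta\|\le\delta/200$.*

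*Proof.* We have $\mu-1=2\eta\zeta+(\eta\zeta-\|g\|^2/2)^2$ and $\|g\|^4\le81\eta$. Thus $|\mu-1|\le45\eta$, and $|u_t-1|\le e^{45T\eta}-1\le1/200$. The claims about $a_t$ follow from $a_t=\frac\theta T\sum_{i=0}^{t-1}u_i$.

The map $B^1$ is a shear of norm at most $1+\delta/T$, followed by a matrix with orthogonal columns of squared lengths $\mu,1,\dots,1$. So $\|B^1\|\le(1+45\eta)(1+\delta/T)$.

Next, $B^2(B^2)^\top=(\gamma^2qq^\top+ZZ^\top)\oplus I_m$. Take a unit vector $\alpha q+\alpha'q'$, where $q'\perp q$ is a unit vector. On it, the quadratic form of the first summand is at most
$$\mu\alpha^2+2|\alpha\alpha'|\|Z\|^2+\alpha'^2\|Z\|^2\le(\mu+2\|Z\|^4)\alpha^2+(\tfrac12+\|Z\|^2)\alpha'^2.$$
Hence $\|B^2\|^2\le1+207\eta$. Finally, $\|B^3\|=1$. The norm claim follows from $\eta\le10^{-4}/T$. ∎

**Lemma 7.** *Fix, for each of the $3T$ maps, a left sketching matrix with $c$ rows. Any bounded estimator $\hat\theta$ that is a function of the sketched maps and of all $U_t,q_t$ satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge\delta^2/44$.*

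*Proof.* Restrict the sketching matrices of $B^1_t$ and $B^2_t$ to the columns that act on $\mathbb R^n$. Let $P_t$ and $P_t'$ project onto their row spaces, which have dimension at most $n/4$. Given all $U_t,q_t$, the observations are functions of
$$\gamma_t,\qquad P_t(Z_t^\top q_t+U_t\theta/T),\qquad P_t'Z_t\qquad(t\le T). \tag{4}$$

*Good directions.* Let $K_t=U_t^\top P_tU_t$, and let $\mathcal G_t$ be the span of its eigenvectors with eigenvalue at most $1/2$. Put $\mathcal G=\bigcap_t\mathcal G_t$ if $\|P_t'q_t\|^2\le1/2$ for all $t$, and $\mathcal G=\{0\}$ otherwise. The vector $q_t$ is itself a random frame, with one column and $n$ blocks. Applying Lemma 5 to each $U_t$ and each $q_t$ gives
$$\mathbb E\dim\mathcal G\ge m\big(1-2Te^{1-\sqrt s/20}\big)\ge m/2$$
for large $s_0$. Condition on all $U_t,q_t$, and fix a unit vector $h\in\mathcal G$.

*A translation that the sketches miss.* Taking the inverse on $\mathcal G_t$, define
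$$f_t=(I-P_t)U_t(I-K_t)^{-1}h,\qquad\Delta_t=\frac{U_th-f_t}T,\qquad f_t'=\frac{(I-P_t')q_t}{\|(I-P_t')q_t\|^2}.$$
Then $P_tf_t=0$, $U_t^\top f_t=h$ and $\|f_t\|^2=h^\top(I-K_t)^{-1}h\le2$. It follows that
$$U_t^\top\Delta_t=0,\qquad\|\Delta_t\|^2=(\|f_t\|^2-1)/T^2\le1/T^2.$$
Also $P_t'f_t'=0$, $\langle f_t',q_t\rangle=1$ and $\|f_t'\|^2\le2$.

Consider the random vector $X=(\theta,(Z_t,\gamma_t)_{t\le T})$, where $Z_t$ ranges over the subspace $\{Z:ZU_t=0\}$. The direction
$$v=\big(h,\ (-f_t'\Delta_t^\top,0)_{t\le T}\big)$$
lies in the same space. Translation by $v$ fixes $\gamma_t$ and $P_t'Z_t$. It changes $Z_t^\top q_t+U_t\theta/T$ by $f_t/T$, which $P_t$ annihilates. So the quantities (4) are constant on lines parallel to $v$.

*Its Fisher information.* The density of $X$ is $C^1$ and proportional to
$$\prod_{j\le m}\phi\Big(\frac{\sqrt m\,\theta_j}\delta\Big)\ \prod_{t\le T}\exp\Big(-\frac{m\|Z_t\|_F^2}{2\eta}\Big)\,\phi\Big(\frac{\gamma_t-1+\|Z_t^\top q_t\|^2/2}\eta\Big).$$
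Its logarithmic derivative along $v$ is
$$\frac{\sqrt m}\delta\sum_jh_j\frac{\phi'}\phi\Big(\frac{\sqrt m\,\theta_j}\delta\Big)+\frac m\eta\sum_t\langle f_t',Z_t\Delta_t\rangle-\frac1\eta\sum_t\langle g_t,\Delta_t\rangle\frac{\phi'}\phi(\zeta_t).$$
The summands are centered and uncorrelated, because the $\theta_j,Z_t,\zeta_t$ are independent and $\int\phi'=0$. Therefore
$$\mathcal I_v=\frac{\pi^2m}{\delta^2}+\frac m\eta\sum_t\|f_t'\|^2\|\Delta_t\|^2+\frac{\pi^2}{m\eta}\sum_t\|\Delta_t\|^2\le\frac{\pi^2m+2m+\pi^2/m}{\delta^2}\le\frac{22m}{\delta^2}.$$
Lemma 4 gives $\mathbb E\langle\hat\theta-\theta,h\rangle^2\ge\delta^2/(22m)$. Sum over an orthonormal basis of $\mathcal G$, and average over the $U_t,q_t$. ∎

### A.4 From the Chain to a ReLU Network

The usual representation $z=\sigma(z)-\sigma(-z)$ loses a constant factor in norm at every layer. We instead add a fixed positive carrier to the signal.

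Each space in the chain is a product of two groups of coordinates. Its *carrier* is the unit vector $w$ that equals $(2N)^{-1/2}$ on a group of size $N$. In each dimension, let
$$Q=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.$$
For a map $B$ of the chain with input carrier $w$ and output carrier $w'$, define
$$\tilde B=Q\,(w'w^\top\oplus B)\,Q^\top .$$
Then $\tilde BQ(6w,z)=Q(6w',Bz)$ and $\|\tilde B\|=\max\{1,\|B\|\}$.

The first $3T$ layers of our network are the matrices $\tilde B/(1+1/T)$. Any remaining layers are the identity on the first $2m+2$ coordinates. The output layer applies $Q^\top$ and extracts the $m$ coordinates of $a$. The input is $x=\frac17Q(6w,(1,0))$.

**Assumption 1 holds on $\mathcal F$.** The norm bounds follow from Lemma 6. A layer built from $B^2$ is a perturbation, of rank at most $m+2$, of a matrix with rank at most $n$ and norm at most $3\rho$. By Weyl's inequality, its singular values satisfy
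$$\sum_i\lambda_i^p\le m+2+n(3\rho)^p\le10m+2\le r.$$
Every other layer has rank at most $2m+2\le r$.

**The sketches reveal no more than in Lemma 7.** Restrict a sketching matrix $S$ to the columns that meet $\tilde B$, and write $SQ=[S',S'']$. Then $S\tilde BQ=[S'w'w^\top,\ S''B]$. For fixed $S$, this is a function of $S''B$.

**The output is close to a multiple of $a_T$.** By homogeneity, $y=\chi y'$, where $\chi=(1+1/T)^{-3T}/7\ge e^{-3}/7$ and $y'$ is the output with unscaled layers and input. For the identity activation, $y'=a_T$. For ReLU we bound the effect of clipping.

Put $g_t'=(I-q_tq_t^\top)Z_tg_t$. The three states of the linear chain in block $t$ are
$$(\gamma_tu_{t-1},\ u_{t-1}g_t+U_ta_t),\qquad(u_tq_t+u_{t-1}g_t',\ a_t),\qquad(u_t,a_t).$$
For $f\in\mathbb R^n$, let $\operatorname{exc}(f)=\|(|f|-n^{-1/2})_+\|$, with the inner operations taken coordinatewise.

On $\mathcal F$, Lemma 6 bounds every coordinate in a group of size $N$ by $4/\sqrt N\le6w_i$, apart from twice the excess of the corresponding coordinate of $g_t$ or $g_t'$. So for the three states $z$, the negative part of $Q(6w,z)$ has norm at most $2\operatorname{exc}(g_t)$, $2\operatorname{exc}(g_t')$ and $0$, respectively.

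ReLU is $1$-Lipschitz. At each layer, the distance between the ReLU and linear trajectories is thus multiplied by at most $1+1/T$ and then increased by at most this negative part. Consequently, on $\mathcal F$,
$$\|y'-a_T\|\le2e^3\sum_t\big(\operatorname{exc}(g_t)+\operatorname{exc}(g_t')\big).$$

Suppose the coordinates of $f$ are centered Gaussians of variance at most $\rho^2/n$. With $\xi$ standard normal,
$$\mathbb E\operatorname{exc}(f)^2\le\mathbb E(\rho|\xi|-1)_+^2\le e^{-1/(2\rho^2)}\le e^{-s/2}.$$
This applies to $g_t$ given $U_t,q_t$. It also applies to $g_t'$ given $U_t,q_t,g_t$ with $\|g_t\|\le1$, because $(I-q_tq_t^\top)Z_t$ is conditionally independent of $g_t$. The event $\mathcal F$ implies $\|g_t\|\le1$. Minkowski's inequality now gives
$$\big(\mathbb E\,\mathbf 1_{\mathcal F}\|y'-a_T\|^2\big)^{1/2}\le4e^3Te^{-s/4}. \tag{5}$$

*Proof of Theorem 1.* Let $L\ge3$, and let $\hat\theta$ be the projection of the first $m$ coordinates of $\hat y/\chi$ onto the ball of radius $\delta$. Lemma 7 applies for each value of the scheme's randomness. Splitting on $\mathcal F$ and using Lemma 6 and (5), we get
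$$\frac\delta{\sqrt{44}}\le\big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\le\frac{\sqrt{\mathcal R}}\chi+4e^3Te^{-s/4}+\frac\delta{200}+2\delta\sqrt{Te^{-s/2}}.$$
For large $s_0$, the two exponentially small terms sum to at most $\delta/25$. Hence
$$\mathcal R\ge\frac{\chi^2\delta^2}{100}\ge\frac{\chi^2}{100}\min\Big\{\frac{L\eta}6,\frac{10^{-4}}2\Big\}.$$
For $L\le2$ we have $L\eta\le2/s$, so (3) gives a bound of the same order. Combining with (3), and using $\eta=s^{-1-2/p}$ and $s\le24(s_0+5)c/r$, proves the theorem. ∎

## B Proofs of Theorem 2 and Corollary 3

**Lemma 8.** *Let $\sigma$ be $1$-Lipschitz, let $H$ be a nested count sketch, and fix $z,v,W$. The error $\xi=\mathcal U(Hz,v)-\sigma(z)$ satisfies*
$$\mathbb E\xi=0,\qquad\mathbb E\|W\xi\|^2\le\frac{2J}b\|W\|_F^2\|z-v\|^2.$$

*Proof.* Let $D_i^j=\mathbf 1[i\in I_j]\,(\sigma(z_i^{(j)})-\sigma(z_i))$. The last level reads its coordinates exactly, so $D^J=0$.

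The set $I_j$ contains one independent uniform element from each consecutive block of $2^j$ indices. Thus $\Pr(i,i'\in I_j)\le4^{-j}$ for $i\ne i'$. By (1), for $j<J$,
$$\mathbb E(D_i^j)^2\le4^{-j}\|z-v\|^2/b.$$

Summation by parts gives $\xi=\sum_{j<J}\xi^j$, where $\xi^j_i=\big(2^j\mathbf 1[i\in I_j]-2^{j+1}\mathbf 1[i\in I_{j+1}]\big)D_i^j$. Equivalently,
$$\xi^j=2^j\sum_{\text{pairs }\{i,i'\}\text{ of }I_j}\pm\big(D_i^je_i-D_{i'}^je_{i'}\big).$$
The signs are the fair coins that produce $I_{j+1}$. They are independent of $I_0,\dots,I_j$ and of all hash functions. So the $\xi^j$ are martingale differences, and
$$\mathbb E\|W\xi^j\|^2\le2\cdot4^j\sum_i\|We_i\|^2\,\mathbb E(D_i^j)^2\le\frac2b\|W\|_F^2\|z-v\|^2.$$
Summing over $j$ completes the proof. ∎

**Lemma 9.** *Let $\sigma$ satisfy Assumption 2, let $\|W\|\le1$, and let $k<d$. Suppose that $\lambda_{k+1}(W)^2\le\beta$ and $\sum_{i>k}\lambda_i(W)^2\le k\beta$. Fix $z$. With $G,R$ as in Algorithm 1, let $v$ minimize $\|R(z-v)\|$ over the row space $V$ of $GW$. Then*
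$$\mathbb E\|z-v\|^2\le4\big(\|z\|^2-\|W\sigma(z)\|^2+\beta\|z\|^2\big).$$

*Proof.* We use the mean of the inverse Wishart distribution. An $N\times N'$ standard Gaussian matrix $\Omega$ with $N'\ge N+2$ has $\mathbb E(\Omega\Omega^\top)^{-1}=I/(N'-N-1)$.

Let $h=\sigma(z)$. In the singular bases of $W$, write $W=\Sigma_1\oplus\Sigma_2$, $h=(h_1,h_2)$ and $G^\top=(\Omega_1;\Omega_2)$, splitting after the first $k$ coordinates. The space $V$ contains
$$W^\top G^\top\Omega_1^\dagger\Sigma_1h_1=\big(\Sigma_1^2h_1,\ \Sigma_2\Omega_2\Omega_1^\dagger\Sigma_1h_1\big).$$
Since $\Omega_2$ is centered and independent of $\Omega_1$,
$$\begin{aligned}\mathbb E\operatorname{dist}(h,V)^2&\le\|(I-\Sigma_1^2)h_1\|^2+\|h_2\|^2+\tfrac1k\|\Sigma_2\|_F^2\|\Sigma_1h_1\|^2\\&\le\|h\|^2-\|Wh\|^2+\beta\|h\|^2.\end{aligned}$$
The last step uses $(I-\Sigma_1^2)^2\preceq I-\Sigma_1^2$ and $\|\Sigma_2h_2\|^2\le\beta\|h_2\|^2$.

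By Assumption 2, $\sigma(t)$ lies between $0$ and $t$. Hence $\|z-h\|^2\le\|z\|^2-\|h\|^2$, and
$$\mathbb E\operatorname{dist}(z,V)^2\le2\big(\|z\|^2-\|Wh\|^2+\beta\|z\|^2\big).$$

Finally, condition on $V$. Let $B$ be an orthonormal basis of $V$, with $N\le2k+1$ columns, and let $z_\perp$ be the component of $z$ orthogonal to $V$. Then $z-v=z_\perp-B(RB)^\dagger Rz_\perp$, and $Rz_\perp$ is independent of $RB$. Therefore
$$\mathbb E_R\|z-v\|^2=\Big(1+\frac N{4k+2-N}\Big)\|z_\perp\|^2\le2\operatorname{dist}(z,V)^2 .$$
Combining the last two displays proves the lemma. ∎

*Proof of Theorem 2.* Assumption 1 gives $\|W_\ell\|_F^2\le r$ and $\lambda_{k+1}(W_\ell)^p\le r/k$. It also gives $\sum_{i>k}\lambda_i^2\le r\lambda_{k+1}^{2-p}$. So Lemma 9 applies with $\beta=(r/k)^{2/p}$. All of this holds for $W_{L+1}=A$ as well.

Let $\hat z^{L+1}=\hat y$ and $\xi^\ell=\hat x^\ell-\sigma(\hat z^\ell)$. Define
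$$M_\ell=\mathbb E\|\hat z^\ell\|^2,\qquad M_\ell'=\mathbb E\|W_{\ell+1}\sigma(\hat z^\ell)\|^2\le M_\ell,\qquad N_\ell=\mathbb E\|W_{\ell+1}\xi^\ell\|^2,$$
and put $N=\sum_{\ell\le L}N_\ell$.

Step $\ell$ uses $G_{\ell+1},R_\ell,H_\ell$, which are independent of each other and of all earlier steps. By Lemma 8, $\xi^\ell$ is conditionally centered. With $\alpha=8Jr/b$, Lemmas 8 and 9 give
$$M_{\ell+1}=M_\ell'+N_\ell,\qquad N_\ell\le\alpha\,(M_\ell-M_\ell'+\beta M_\ell).$$
By induction, all these quantities are finite.

Since $M_1\le1$, the first relation gives $M_\ell\le1+N$ for every $\ell$. It also shows that the norm losses telescope:
$$\sum_{\ell\le L}(M_\ell-M_\ell')=M_1-M_{L+1}+N\le1+N.$$
Thus $N\le\vartheta(1+N)$, where $\vartheta=\alpha(1+L\beta)$. If $\vartheta\le1/2$, then $N\le2\vartheta$.

Let $z^\ell=W_\ell x^{\ell-1}$ be the true pre-activations, so that $z^1=\hat z^1$ and $z^{L+1}=y$. Conditional centering gives
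$$\mathbb E\|\hat z^{\ell+1}-z^{\ell+1}\|^2=\mathbb E\|W_{\ell+1}(\sigma(\hat z^\ell)-\sigma(z^\ell))\|^2+N_\ell\le\mathbb E\|\hat z^\ell-z^\ell\|^2+N_\ell.$$
Hence, whenever $\vartheta\le1/2$,
$$\mathbb E\|\hat y-y\|^2\le N\le2\vartheta=\frac{16Jr}b(1+L\beta). \tag{6}$$

It remains to choose the parameters. If the claimed bound is at least $1$, the output $\hat y=0$ attains it. Otherwise $c>4096\Lambda^2r$, and we take $b=\lfloor c/(16\Lambda)\rfloor$ and $k=\lfloor c/20\rfloor$. Then
$$b\ge\frac c{32\Lambda},\qquad k\ge\frac c{40},\qquad J+1\le\Lambda+\log_2\Lambda+6\le8\Lambda.$$
The length is $b(J+1)+6k+4\le c$. Also, $2\vartheta$ is at most the claimed bound. So $\vartheta<1/2$, and (6) proves the bound.

If all layers have rank at most $r$, then $k\ge r$ and we may take $\beta=0$. If $\sigma$ is the identity, replace the nested sketch by one count sketch with $b=\lfloor c/2\rfloor$ rows, and use $\mathcal U(Hz,v)=v+H^\top H(z-v)$. By (1), Lemma 8 then holds with $J=1$, and the same proof applies with $\Lambda=1$. ∎

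*Proof of Corollary 3.* Let $c=\lfloor\kappa c^*\rfloor$ for a constant $\kappa\le1/2$. If $\epsilon^2\le\kappa$, then $c\ge r$. One of the two summands of $c^*$ is at least $c^*/2$, so
$$\frac rc+L\Big(\frac rc\Big)^{1+2/p}\ge\frac{\epsilon^2}{2\kappa}.$$
For $\kappa$ and then $\epsilon$ small enough in terms of $p$, Theorem 1 gives $\mathcal R(c)>\epsilon^2$. Since $\mathcal R$ is nonincreasing, the lower bound follows.

For the upper bound, take $c=\lceil C_pc^*\log_2^2(2d/c^*)\rceil$, omitting the logarithm for the identity. If $c\le d$, Theorem 2 gives $\mathcal R(c)\le\epsilon^2$. If $c>d$, the choice $S_\ell=I$ is shorter and has no error. ∎
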